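# THE OPTIMAL NUMBER OF FUNCTION EVALUATIONS FOR NONLINEAR SYSTEMS WITH A REGULAR NEWTON PATH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to an absolute constant, how many exact function evaluations a deterministic derivative-free method needs to solve $n$ equations in $n$ unknowns from a distant starting point $x_0$. We assume that the Newton path from $x_0$ exists, that the inverse Jacobian is bounded by $1/\mu$ on it, and that the Jacobian is $L$-Lipschitz within distance $\mu/L$ of it, with $L$ and $\mu$ known. Let $h$ bound $L\|F(x_0)\|/\mu^2$. For large $n$ and $2\le h\le e^{n/20}$, we prove that $\Theta(n+nh/\log n)$ evaluations are necessary and sufficient to reduce the residual to $\mu^2/L$. The lower bound holds even for smooth diffeomorphisms of $\mathbb R^n$. If $L$ is measured in the Frobenius norm, then $O(n+\sqrt n\,h)$ evaluations suffice, which in the same range is optimal up to a factor $\log n$.

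**Keywords.** Derivative-free method; Evaluation complexity; Lower bound; Newton path; Nonlinear equations.

## 1. INTRODUCTION

We study the cost of solving

$$F(x)=0,\qquad F=(f_1,\dots,f_n)^\top:\mathbb R^n\to\mathbb R^n,\tag{1.1}$$

when only values of $F$ can be computed. Model-based methods interpolate each $f_i$ on a sample set and take a Newton-like step on the resulting model; see, e.g., [1, 2, 3]. Huang [4] combined such models with cubic regularization and compared sets of $2n+1$ and $(n+1)(n+2)/2$ points. The larger sets often saved iterations, but the comparison of total cost was left undecided. This raises a more basic question. If old points can be reused in any way, how many new evaluations does one Newton step require?

The number of steps is well understood. Suppose that the Jacobian is $L$-Lipschitz and that its singular values are at least $\mu$, and put $h=L\|F(x_0)\|/\mu^2$. Continuation and regularized Gauss–Newton methods reach the region of fast local convergence in $O(h)$ steps [5, 6]. With finite differences, this means $O(nh)$ evaluations.

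Less is known about lower bounds. Yudin and Gasnikov [7] recently showed that methods of Gauss–Newton type need $\Omega(h)$ linearizations, using one equation in many unknowns. Linear systems already require $\Omega(n)$ evaluations, by the classical arguments of [8, 9]. Bounds of these two kinds give only the sum $n+h$. Joint lower bounds in dimension and accuracy have been obtained for minimization with stochastic scalar values [10, 11]. They do not cover (1.1), where each evaluation returns $n$ exact numbers. Near a root, Brent's analysis [12] of Shamanskii's method [13] shows that $O(n/\log n)$ evaluations per doubling of the number of correct digits suffice. That saving relies on the Jacobian being almost constant.

The goal of this paper is to find the cost of the global phase. We impose the bounds $L$ and $\mu$ along the Newton path, as is usual for continuation (Assumption 2.1). For deterministic methods, large $n$, and $2\le h\le e^{n/20}$, we prove that the optimal number of evaluations is

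$$\Theta\Big(n+\frac{nh}{\log n}\Big).\tag{1.2}$$

Thus finite-difference Newton methods are not optimal, but no deterministic way of choosing or reusing sample points can improve their worst-case bound by more than a logarithmic factor. Larger sample sets do not reduce the order of the number of iterations either. If $L$ is a Lipschitz constant in the Frobenius norm, reuse is much more effective, and $O(\sqrt n)$ evaluations per step suffice.

The logarithm has the same origin in both bounds. A system with the current Jacobian can be solved by solving two systems with the previous one, so an old model can serve for $j$ steps at a cost of $2^j$. A lemma on free products shows that this exponential growth cannot be avoided.

The upper bounds build on several earlier ideas. Our recursion is a matrix-free form of the Schulz iteration [14], which also underlies Newton–Moser methods [15]. The Frobenius result combines Broyden's update [16] with periodic rebuilding as in [17]; related global arguments with a Frobenius potential appear in [18]. The lower bound uses resisting oracles [8] and the idea of hiding a path in a thin tube [19]. To our knowledge, (1.2) and the mechanism of Lemmas 5.1–5.3 are new.

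We prove no lower bound for randomized methods. Also, if $L$ and $\mu$ are required to be valid on all of $\mathbb R^n$, the upper bound in (1.2) still holds, but we obtain only the lower bound $\Omega(n+nh^{1/4}/\log n)$.

Section 2 describes the problem classes and the algorithm. Section 3 proves the global upper bounds, Section 4 treats the local phase, and Section 5 proves the lower bounds.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The closed ball with center $x$ and radius $r$ is $\mathscr B(x;r)$. The letters $c$ and $C$, with or without subscripts, denote positive absolute constants.

## 2. PRELIMINARIES

**Assumption 2.1.** The map $F$ is continuously differentiable. There is a $C^1$ curve $\xi:[0,1]\to\mathbb R^n$, the *Newton path*, with $\xi(0)=x_0$ and such that, for all $\lambda\in[0,1]$,

$$F(\xi(\lambda))=(1-\lambda)F(x_0),\qquad \|F'(\xi(\lambda))^{-1}\|\le 1/\mu,$$

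and $F'$ is $L$-Lipschitz on $\mathscr B(\xi(\lambda);\mu/L)$.

The constants $L$ and $\mu$ are known. Replacing $F$ by

$$x\mapsto \frac{L}{\mu^2}F\Big(x_0+\frac{\mu}{L}x\Big),\tag{2.1}$$

we may take $x_0=0$ and $L=\mu=1$. The residual level $\mu^2/L$ then becomes $1$.

Let $\mathscr F_n(h)$ be the class of these normalized systems with $\|F(0)\|\le h$. We also consider two subclasses.

- In $\mathscr F_n^{\rm Fr}(h)$, the Lipschitz condition holds in the Frobenius norm.
- In $\mathscr F_n^{\rm gl}(h)$, the Lipschitz condition and the inverse bound hold on all of $\mathbb R^n$.

A *deterministic method* chooses each evaluation point as an arbitrary function of the values seen so far. For a class $\mathscr C$, let $\mathcal N(\mathscr C)$ be the least $q$ such that some deterministic method, for every $F\in\mathscr C$, finds a point with $\|F(x)\|\le1$ among its first $q$ evaluations.

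**Lemma 2.2.** *Let $F\in\mathscr F_n(h)$, and let $\xi$ be a point of its Newton path. If $x,x+s\in\mathscr B(\xi;1)$, then*

$$\|F(x+s)-F(x)-F'(x)s\|\le\tfrac12\|s\|^2.$$

*If $x\in\mathscr B(\xi;\frac12)$, then $\|F'(x)^{-1}\|\le2$ and $\|x-\xi\|\le2\|F(x)-F(\xi)\|$.*

*Proof.* The first inequality is Taylor's estimate. For the others, both $F'(x)$ and the mean of $F'$ over the segment from $\xi$ to $x$ are within $\frac12$ of $F'(\xi)$. Their singular values are therefore at least $\frac12$. □

Fix $\delta=1/100$. Let $B(x,r)$ be the Jacobian of the linear interpolant of $F$ at $x$ and at the points $x+(r/\sqrt n)e_j$, $j=1,\dots,n$, where $e_j$ are the coordinate vectors. At an iterate $x_i$, put $A_i=F'(x_i)$ and

$$D_i(s)=\frac{\|s\|}{\delta}\Big[F\Big(x_i+\delta\frac{s}{\|s\|}\Big)-F(x_i)\Big],\qquad D_i(0)=0.$$

If $x$ and $x_i$ are within $\frac12$ of the path and $0<r\le\delta$, Lemma 2.2 gives

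$$\|B(x,r)-F'(x)\|_F\le \frac r2,\qquad \|D_i(s)-A_is\|\le\frac{\|s\|}{200}.\tag{2.2}$$

**Algorithm A.** A derivative-free continuation method with recursive models.

**Step 0.** Evaluate $F(x_0)$. Set $M=\lceil\|F(x_0)\|/\delta\rceil$, $\ell=\lfloor\log_2(n+1)\rfloor$, and $i=0$.

**Step 1.** If $i=M$, stop.

**Step 2.** If $\ell$ divides $i$, compute $B(x_i,\delta)$ and define $S_i(v)=B(x_i,\delta)^{-1}v$. Otherwise, define the procedure $S_i$ by

$$S_i(v)=s+S_{i-1}\big(v-D_i(s)\big),\qquad\text{where } s=S_{i-1}(v).\tag{2.3}$$

**Step 3.** With $z_j=(1-j/M)F(x_0)$, set $x_{i+1}=x_i+S_i(z_{i+1}-F(x_i))$. Evaluate $F(x_{i+1})$, increase $i$ by one, and go to Step 1.

A call of (2.3) evaluates $F$ near earlier iterates as well as near the current one. The procedures $S_i$ need not be linear.

## 3. MODEL PROPERTIES AND GLOBAL CONVERGENCE

In this section, $F\in\mathscr F_n(h)$ and $F(x_0)\ne0$. Put $\xi_i=\xi(i/M)$. Since $\xi'=-F'(\xi)^{-1}F(x_0)$, we have $\|\xi_{i+1}-\xi_i\|\le\delta$. We shall maintain the inequalities

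$$\|F(x_i)-z_i\|\le\delta,\qquad \|x_i-\xi_i\|\le2\delta,\tag{3.1}$$

which hold for $i=0$.

**Lemma 3.1.** *Let (3.1) hold at $i<M$, and put $v=z_{i+1}-F(x_i)$. If $\|A_is-v\|\le\|v\|/4$, then $\|s\|\le1/20$, and $x_{i+1}=x_i+s$ satisfies (3.1).*

*Proof.* We have $\|v\|\le2\delta$ and $\|s\|\le2\cdot\frac54\|v\|\le5\delta$. By Lemma 2.2,

$$\|F(x_{i+1})-z_{i+1}\|\le\frac\delta2+\frac{25\delta^2}{2}\le\delta.$$

Since $\|x_{i+1}-\xi_{i+1}\|\le8\delta<\frac12$, the last part of Lemma 2.2 gives the second inequality in (3.1). □

The next lemma shows that the errors of the recursive models do not accumulate.

**Lemma 3.2.** *The iterates of Algorithm A satisfy (3.1), and*

$$\|A_iS_i(v)-v\|\le\tfrac14\|v\|\qquad\text{for all } v\in\mathbb R^n,\ 0\le i<M.\tag{3.2}$$

*Proof.* By Lemma 3.1, it suffices to prove (3.2) at $i$, assuming (3.1) up to $i$ and (3.2) before $i$.

If $\ell$ divides $i$, then (2.2) gives $\|B(x_i,\delta)^{-1}\|\le3$. The left side of (3.2) is thus at most $3\|v\|/200$.

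Otherwise, $\|A_i-A_{i-1}\|\le1/20$ and $\|S_{i-1}(w)\|\le\frac52\|w\|$ for all $w$. Hence

$$\|A_iS_{i-1}(w)-w\|\le\tfrac38\|w\|.$$

Let $s=S_{i-1}(v)$ and $w=v-D_i(s)$. By (2.2), $\|A_is-D_i(s)\|\le\|v\|/80$, so $\|w\|\le\frac{31}{80}\|v\|$. Finally,

$$A_iS_i(v)-v=\big(A_is-D_i(s)\big)+\big(A_iS_{i-1}(w)-w\big),$$

and $\frac1{80}+\frac38\cdot\frac{31}{80}<\frac14$. □

**Theorem 3.3.** *For every $F\in\mathscr F_n(h)$, Algorithm A finds a point with $\|F(x)\|\le1/100$ using at most*

$$1+2n\left\lceil\frac{\lceil100h\rceil}{\lfloor\log_2(n+1)\rfloor}\right\rceil$$

*evaluations.*

*Proof.* The residual bound is (3.1) with $i=M$. Let $j$ be the remainder of $i$ modulo $\ell$. By induction on (2.3), a call of $S_i$ uses at most $2^j-1$ evaluations. Step 3 uses one more. A block of $\ell$ steps therefore costs at most $n+\sum_{j<\ell}2^j\le2n$ evaluations. □

A different linear solver gives a much larger saving in the Frobenius class.

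**Theorem 3.4.** *There is a deterministic method that, for every $F\in\mathscr F^{\rm Fr}_n(h)$, finds a point with $\|F(x)\|\le1/100$ using at most $C(n+\sqrt n\,h)$ evaluations.*

*Proof.* Use the continuation of Algorithm A in blocks of $\ell=\lceil\sqrt n\rceil$ steps. Set $B=B(x_i,\delta)$ at the start of each block. If the right side $v$ of Lemma 3.1 is zero, take $s=0$. Otherwise, repeat the following trial until a step is accepted.

- If $\|Bs\|<\frac14$ for some unit vector $s$, evaluate $D_i(s)$ and reject $s$.
- Otherwise, let $s=B^{-1}v$, so that $\|s\|\le4\|v\|$. Evaluate $D_i(s)$, and accept $s$ exactly when $\|D_i(s)-v\|\le\|v\|/5$.

After each rejection, replace $B$ by $B^+=B+(D_i(s)-Bs)s^\top/\|s\|^2$.

By (2.2), an accepted step satisfies the hypothesis of Lemma 3.1. A rejected step of either kind satisfies $\|(B-A_i)s\|\ge\frac9{200}\|s\|$. Therefore

$$\|B-A_i\|_F^2-\|B^+-A_i\|_F^2=\frac{\|(B-A_i)s\|^2-\|D_i(s)-A_is\|^2}{\|s\|^2}\ge\frac1{500}.$$

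The error $\|B-A_i\|_F$ is at most $1/20$ at the start of a block, and each move to a new iterate increases it by at most $1/20$. During the $j$th step of the block it is thus at most $j/20$. The following move increases its square by at most $((j+1)^2-j^2)/400$.

The initial squared error and all these increases total at most $\ell^2/400$. Hence a block contains at most $\frac54\ell^2\le5n$ rejections, and it costs at most $6n+2\ell$ evaluations. There are $\lceil M/\ell\rceil$ blocks. □

## 4. LOCAL CONVERGENCE

Either method can be completed by Shamanskii's iteration [12, 13]. We include the short estimate needed under our assumptions.

**Theorem 4.1.** *Let $n\ge2$, $0<\varepsilon<1/100$, and $F\in\mathscr F_n(h)$. A point with $\|F(x)\|\le\varepsilon$ can be found deterministically with at most*

$$C\Big(n+\frac{n}{\log n}\Big[h+\log\log\frac1\varepsilon\Big]\Big)$$

*evaluations.*

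*Proof.* Put $x_*=\xi(1)$. Algorithm A gives $x\in\mathscr B(x_*;\frac12)$ with $r=\|F(x)\|\le\delta$, and we may assume $r>0$. Then $x\in\mathscr B(x_*;2r)$. For $B=B(x,r)$, we have $\|B^{-1}\|\le10/9$, and $\|F'-B\|\le\frac92r$ on this ball.

Consider the step $w\mapsto w-B^{-1}F(w)$. By the mean value formula, it maps the ball into itself and multiplies the residual norm by at most $5r\le\sqrt r$. Building $B$ and taking $n$ such steps costs $2n$ evaluations and reduces the residual to at most $r^{1+n/2}$. It suffices to repeat this cycle $\lceil\log\log(1/\varepsilon)/\log(1+n/2)\rceil$ times. □

## 5. LOWER BOUNDS

We first construct paths of orthogonal operators that are slow to invert from forward products. We then place many such paths in one nonlinear system.

Fix a nondecreasing $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$. A *quarter turn* of a real Hilbert space is an orthogonal operator $V$ with $V^2=-I$. Quarter turns $V_1,\dots,V_k$ define a *chain* $T$ of depth $k$ by $T(0)=I$ and

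$$T(\theta)=(\cos\varphi\, I+\sin\varphi\,V_j)\,T(j-1),\qquad \varphi=\tfrac\pi2\psi(\theta-j+1),\quad \theta\in[j-1,j].$$

This is a $C^\infty$ path of orthogonal operators with $\|T'\|,\|T''\|\le C$. We have $T(j)=V_j\cdots V_1$, and $T(\theta)=\cos\varphi\,T(j-1)+\sin\varphi\,T(j)$ on $[j-1,j]$.

Let $\Gamma=\langle g_1,\dots,g_k\mid g_1^2=\dots=g_k^2=1\rangle$, and put $\gamma_j=g_j\cdots g_1$. A *positive word* is a word in the letters $\gamma_1,\dots,\gamma_k$ without inverses.

**Lemma 5.1.** *A positive word in $\gamma_1,\dots,\gamma_j$ that contains $\gamma_j$ and represents $1$ has at least $2^j$ letters.*

*Proof.* For $j=1$, this holds because $\gamma_1\neq1$. Let $j\ge2$. A cyclic shift of the word still represents $1$. We may therefore write it as $(\gamma_jw_1)\cdots(\gamma_jw_r)$, where the $w_i$ are possibly empty positive words in $\gamma_1,\dots,\gamma_{j-1}$. With $b_i=\gamma_{j-1}w_i$, we get

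$$g_jb_1g_jb_2\cdots g_jb_r=1.$$

Suppose that at most one $b_i$ equals $1$. After another cyclic shift, $b_1,\dots,b_{r-1}\ne1$. The left side, with $b_r$ omitted if it equals $1$, is then a nonempty reduced word in the free product $\langle g_1,\dots,g_{j-1}\rangle*\langle g_j\rangle$. Such a word does not represent $1$ [20, Chapter IV].

Hence at least two of the $b_i$ equal $1$. By induction, each of these two words has at least $2^{j-1}$ letters, and so do the corresponding blocks $\gamma_jw_i$. □

Let $\mathcal H=\bigoplus_{\nu\ge0}\mathcal H_\nu$, where each $\mathcal H_\nu$ is a copy of $\ell^2(\Gamma\times\Gamma;\mathbb C)$, regarded as a real Hilbert space. Write $[\sigma,\sigma']$ for the standard basis vectors of a copy. On every copy, define complex-linear quarter turns by

$$[\sigma,\sigma']\mapsto \mathrm i\,[g_j\sigma,\sigma']\qquad\text{and}\qquad[\sigma,\sigma']\mapsto \mathrm i\,[\sigma,g_j\sigma'].$$

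Let $\widehat T$ and $\widehat W$ be the chains generated by the first and second families. Put $p=[1,1]\in\mathcal H_0$ and $u=\widehat T(k)^{-1}p$.

**Lemma 5.2.** *There are subspaces $\mathcal K_0\subseteq\mathcal K_1\subseteq\cdots$ of $\mathcal H$ with the following properties.*

*(i) $\mathcal K_0$ contains $p$ and all $\mathcal H_\nu$ with $\nu\ge1$.*

*(ii) If $a\in\mathcal K_r$ and $\theta,\theta'\in[0,k]$, then $\widehat W(\theta')\widehat T(\theta)a$ and $\widehat W(k)\widehat T(\theta')^{-1}\widehat T(\theta)a$ belong to $\mathcal K_{r+1}$.*

*(iii) If $r+1<2^k$, then $u\perp\mathcal K_r$.*

*Proof.* Let $\Pi_r\subseteq\Gamma$ consist of the elements represented by positive words with at most $r$ letters. Let $\Pi_r^*$ consist of those represented by such a word containing $\gamma_k$. Define $\mathcal K_r$ as the space of vectors whose $\mathcal H_0$-component is supported in

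$$(\Pi_r\times\Pi_r)\cup(\Gamma\times\Pi_r^*).$$

Property (i) is clear. The first operator in (ii) prefixes at most one letter to each coordinate. The second prefixes $\gamma_k$ to the second coordinate, which places the support in $\Gamma\times\Pi^*_{r+1}$. This proves (ii).

The vector $u$ is supported at $(\gamma_k^{-1},1)$. If $\gamma_k^{-1}\in\Pi_r$ or $1\in\Pi_r^*$, then some positive word with at most $r+1$ letters contains $\gamma_k$ and represents $1$. Lemma 5.1 now gives (iii). □

The next lemma transfers finitely many observations from $\mathcal H$ to $\mathbb R^m$. The required dimension does not depend on the depth, which is needed for a sharp bound.

**Lemma 5.3.** *Let $\widehat T$ be any chain on $\mathcal H$, and let $E\subseteq\mathcal H$ be a subspace. Let $m$ be even with $m\ge3\dim E$, and let $\iota:E\to\mathbb R^m$ be a linear isometry. There is a chain $T$ of the same depth on $\mathbb R^m$ such that*

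$$\langle T(\theta)\iota a,\iota a'\rangle=\langle\widehat T(\theta)a,a'\rangle\qquad\text{for all } a,a'\in E\text{ and all }\theta.\tag{5.1}$$

*Moreover, $T(\theta)\iota a=\iota\widehat T(\theta)a$ whenever both $a$ and $\widehat T(\theta)a$ lie in $E$.*

*Proof.* Let $\widehat V_j$ be the quarter turns of $\widehat T$. The space $K_j=\widehat T(j-1)E+\widehat T(j)E$ is invariant under $\widehat V_j$, so its dimension is even. Also, $\dim(E+K_j)\le m$.

Starting from $\iota_0=\iota$, choose successive isometries $\iota_j:E+K_j\to\mathbb R^m$ that agree with $\iota_{j-1}$ on $E+\widehat T(j-1)E$. Define $V_j=\iota_j\widehat V_j\iota_j^{-1}$ on $\iota_jK_j$, and extend it by any quarter turn of the orthogonal complement. Let $T$ be the resulting chain.

Induction on $j$ gives $T(\theta)\iota a=\iota_j\widehat T(\theta)a$ for $a\in E$ and $\theta\in[j-1,j]$. Since $\iota_j$ extends $\iota$, both claims follow. □

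We now define the nonlinear systems. Let $m$ be even, let $e\in\mathbb R^m$ be a unit vector, and let $k,P\ge1$ be integers. Put $H=3kP+2$. Divide the real line into the *windows*

$$I_t=[1+3k(t-1),\,1+3kt),\qquad t=1,\dots,P,$$

and the half-lines $I_0=(-\infty,1)$ and $I_{P+1}=[H-1,\infty)$. For $\tau$ in a window $I_t$, set

$$s=\frac{\tau-1}{k}-3(t-1),\qquad\alpha(\tau)=k\psi(s-1),\qquad\beta(\tau)=k\psi(s)\psi(3-s).$$

Thus $\alpha=0$ on the first third of a window, $\beta=k$ on its middle third, and $\alpha=k$ on its last third. We also use the cutoffs $\chi(r)=\psi(2-4r)$ and $\zeta(r)=\psi(3-r)$.

Each window carries two paths $T_t$ and $W_t$. Each of them is either a chain of depth $k$ on $\mathbb R^m$ or the constant path $I$. Put $Q_1=I$ and $Q_{t+1}=Q_tT_t(k)$, and define

$$R(\tau)=Q_tT_t(\alpha(\tau)),\qquad U(\tau,r)=W_t(\beta(\tau)\zeta(r))\qquad(\tau\in I_t).$$

Set $R=I$ on $I_0$, $R=Q_{P+1}$ on $I_{P+1}$, and $U=I$ on both half-lines. For $(\tau,y)\in\mathbb R\times\mathbb R^m$, let

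$$\begin{aligned}\bar\tau&=\tau-H\chi(\|R(\tau)y-e\|),\\ F(\tau,y)&=\big(\bar\tau,\ U(\bar\tau,\|y\|)R(\bar\tau)^\top R(\tau)y-e\big).\end{aligned}\tag{5.2}$$

With $p_t=Q_t^\top e$, we have

$$\|R(\tau)y-e\|=\|T_t(\alpha(\tau))y-p_t\|\quad(\tau\in I_t),\qquad T_t(k)p_{t+1}=p_t.\tag{5.3}$$

The path $R$ affects $F$ only in a thin tube around the curve $(\tau,R(\tau)^\top e)$. Near the boundary of this tube, the increments $R(\bar\tau)^\top R(\tau)$ appear in the value of $F$. The purpose of $U$ is to conceal them.

**Lemma 5.4.** *Every map (5.2) has the following properties.*

*(i) It is a $C^\infty$ diffeomorphism, with $\|(F')^{-1}\|\le CH$ and $\|F''\|\le CH^2$ everywhere, and $\|F(0,0)\|=1$.*

*(ii) It satisfies Assumption 2.1 with $x_0=(0,e)$, $\|F(x_0)\|=H$, and absolute constants $L,\mu$ such that $\mu^2/L\le\frac14$.*

*(iii) If $\|F(\tau,y)\|\le\frac14$, then $\tau\in I_{P+1}$ and $\bar\tau\neq\tau$.*

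*Proof.* (i) Define

$$\begin{aligned}\Phi_1(\tau,y)&=(\tau,R(\tau)y),\\ \Phi_2(\tau,y)&=(\tau-H\chi(\|y-e\|),y),\\ \Phi_3(\tau,y)&=(\tau,U(\tau,\|y\|)y).\end{aligned}$$

These are $C^\infty$ diffeomorphisms that preserve $\|y\|$. Their inverses are obtained by transposing $R$ or $U$, or by changing the sign of $H$. We have $F+(0,e)=\Phi_3\circ\Phi_1^{-1}\circ\Phi_2\circ\Phi_1$.

For $\|y\|<2$, the first two derivatives of $\Phi_1^{\pm1}$ and $\Phi_3^{\pm1}$ are bounded by $C$, and those of $\Phi_2^{\pm1}$ by $CH$. For $\|y\|>\frac32$, the composition equals $\Phi_3$. The maps $\Phi_3^{\pm1}$ are the identity for $\|y\|\ge3$, and their first and second derivatives are bounded by $Ck$ and $Ck^2$. Since $k\le H$, the chain rule gives both bounds. Finally, $F(0,0)=(0,-e)$.

(ii) On the set where $\tau<H+1$ and $\|R(\tau)y-e\|<\frac14$, we have

$$F(\tau,y)=(\tau-H,\ R(\tau)y-e).$$

The Newton path is therefore $(\tau,R(\tau)^\top e)$ with $0\le\tau\le H$. Since $\|R'\|,\|R''\|\le C$, this set contains a ball of absolute radius around each path point, and $\|F''\|\le C$ on it. On the path,

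$$(F')^{-1}=\begin{pmatrix}1&0\\-R^\top R'y&R^\top\end{pmatrix}$$

has norm at most an absolute constant $1/\mu$. It remains to choose the absolute constant $L$ large enough.

(iii) Here $|\bar\tau|\le\frac14$, so the second component of $F$ is $R(\tau)y-e$. Its norm is at most $\frac14$, and hence $\tau=\bar\tau+H$. □

The following lemma is the main step. It forces a fixed multiple of $m$ evaluations in every window.

**Lemma 5.5.** *Let $m\ge18$ be even, $N=\lfloor m/18\rfloor$, and $k=\lceil\log_2(N+2)\rceil$. Suppose that $2NP<\exp(m/16)$. For every deterministic method, there is a map (5.2) such that $\|F\|>\frac14$ at each of the first $NP$ evaluation points.*

*Proof.* We answer the queries while choosing the paths $T_t$ and $W_t$. A query $(\tau,y)$ belongs to the interval that contains $\tau$. A window is *open* until $N$ of its queries have been answered. The first open window is the *front*, and its index is $f$. Both paths will already be fixed in every window that is not open, so $Q_f$ and $p_f$ are known.

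Each open window has a subspace $X_t\subseteq\mathcal H$ and an isometry $\iota_t:X_t\to\mathbb R^m$. Initially, $X_1=\operatorname{span}\{p\}$ with $\iota_1p=e$, and the other spaces are zero. To *reveal* a vector means to add it to $X_t$ and to extend $\iota_t$ isometrically. We maintain two conditions for the open windows.

(a) After $r$ queries in window $t$, we have $X_t\subseteq\mathcal K_r$ and $\dim X_t\le3r+1$.

(b) We have $p\in X_f$ and $\iota_fp=p_f$, while $X_t\perp\mathcal H_0$ for $t>f$.

*Answering a query.* If $\tau$ lies before the front, use (5.2). All the required data are fixed, because $\bar\tau\le\tau$. If $\tau$ lies after the front but not in an open window, answer $(\tau,U(\tau,\|y\|)y-e)$.

Suppose that $\tau$ lies in an open window $t$. Write $y=\iota_ta_0+y_\perp$ with $a_0\in X_t$ and $y_\perp\perp\iota_tX_t$. If $y_\perp\ne0$, choose a unit vector in a copy $\mathcal H_\nu$, $\nu\ge1$, not yet used in this window. Add it to $X_t$ and map it to $y_\perp/\|y_\perp\|$. In either case, we now have $y=\iota_ta$ for some $a\in X_t$.

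If $t>f$, reveal $w=\widehat W(\beta(\tau)\zeta(\|y\|))a$ and answer $(\tau,\iota_tw-e)$.

If $t=f$, reveal $z=\widehat T(\alpha(\tau))a$ and put $\bar\tau=\tau-H\chi(\|z-p\|)$. If $\bar\tau$ lies before the front, answer by (5.2), with $Q_f\iota_fz$ in place of $R(\tau)y$. Otherwise $\bar\tau\in I_f$, and we set

$$v=\widehat T(\alpha(\bar\tau))^{-1}z,\qquad w=\widehat W(\beta(\bar\tau)\zeta(\|y\|))v.\tag{5.4}$$

Reveal $w$ and answer $(\bar\tau,\iota_fw-e)$. The vector $v$ is stored but not revealed.

At most three vectors are added to $X_t$. Condition (b) is preserved because $\widehat W$ preserves each $\mathcal H_\nu$. By Lemma 5.2, only the vector $w$ in (5.4) needs to be checked for (a). If $\bar\tau=\tau$, then $v=a$. If $\bar\tau<\tau$, then $\|z-p\|<\frac12$, so $\|y\|<\frac32$ and $\zeta(\|y\|)=1$. There are then three cases.

- If $\bar\tau$ is in the first third of the window, then $v=z$.
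- If it is in the middle third, then $w=\widehat W(k)v$.
- If it is in the last third, then so is $\tau$, and $v=a$.

Lemma 5.2(ii) applies in each case.

*Closing a window.* When a window $t>f$ has received $N$ queries, set $T_t\equiv I$. Obtain $W_t$ by applying Lemma 5.3 to $\widehat W$, $X_t$, and $\iota_t$.

When the front has received $N$ queries, let $f'$ be the next open window. If there is none, put $f'=P+1$ and $X_{f'}=\{0\}$. Choose a unit vector $p'$, orthogonal to $\iota_fX_f$ and $\iota_{f'}X_{f'}$, such that

$$\langle p',y\rangle\le\tfrac12\|y\|\qquad\text{for every query }(\tau,y)\text{ made so far}.\tag{5.5}$$

Such a vector exists. The available subspace has dimension $d\ge m-2(3N+1)\ge m/2$. A uniformly random unit vector in it violates one given inequality with probability at most $\exp(-d/8)$ [21, Lemma 2.2], and there will be at most $2NP$ queries in total.

By (a) and Lemma 5.2(iii), $u\perp X_f$. We can therefore extend $\iota_f$ by $\iota_fu=p'$. Extend it further to the span $E$ of $X_f$, $u$, and the stored vectors $v$ of this window. We have $3\dim E\le3(4N+2)\le m$. Apply Lemma 5.3 to both $\widehat T$ and $\widehat W$ to obtain $T_f$ and $W_f$.

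Since $\widehat T(k)u=p$, we get $T_f(k)p'=p_f$. By (5.3), $p_{f+1}=\dots=p_{f'}=p'$. If $f'\le P$, add $p$ to $X_{f'}$ and set $\iota_{f'}p=p'$. This extension is isometric by (b) and the choice of $p'$. Window $f'$ becomes the front, and (a) and (b) continue to hold.

After the method has made $NP$ queries, or has stopped, make at most $NP$ further queries to close all the windows. This fixes a map $F$ of the form (5.2).

*Consistency of the answers.* Queries located before the current front were answered by (5.2) itself. For a query in the current front, Lemma 5.3 gives $T_f(\alpha(\tau))y=\iota_fz$. By (5.3), the values used for $\bar\tau$ and $R(\tau)y$ are correct. In case (5.4), the same lemma also gives

$$T_f(\alpha(\bar\tau))\iota_fv=\iota_fz,\qquad U(\bar\tau,\|y\|)\iota_fv=\iota_fw,$$

so the answer equals $F(\tau,y)$.

For a query located after the current front, it suffices to show that $\|R(\tau)y-e\|\ge\frac12$, since then $\bar\tau=\tau$. If its window $t$ later became the front, then $a\perp\mathcal H_0$, and (5.1) gives

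$$\langle T_t(\alpha(\tau))y,p_t\rangle=\langle\widehat T(\alpha(\tau))a,p\rangle=0.$$

The required norm is then at least $1$. Otherwise, the query lies in a window skipped by the front or in $I_{P+1}$. There $R(\tau)^\top e$ equals a vector $p'$ chosen after the query was made. By (5.5),

$$\|R(\tau)y-e\|^2=\|y-p'\|^2\ge\|y\|^2-\|y\|+1\ge\tfrac34.$$

Thus every answer agrees with $F$.

Each of the first $NP$ queries was made while some window was open. Those in $I_{P+1}$ were therefore located after the front and have $\bar\tau=\tau$. Lemma 5.4(iii) completes the proof. □

**Theorem 5.6.** *There are absolute constants $c,C,n_0$ such that, for $n\ge n_0$ and $2\le h\le \exp(n/20)$,*

$$c\Big(n+\frac{nh}{\log n}\Big)\le\mathcal N(\mathscr F_n(h))\le C\Big(n+\frac{nh}{\log n}\Big).$$

*The lower bound remains true for the subclass of $C^\infty$ diffeomorphisms of $\mathbb R^n$.*

*Proof.* The upper bound is Theorem 3.3.

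For the lower bound, first consider $F(x)=Qx-2e_1$ with $Q$ orthogonal. During $n-1$ queries, we can define $Q$ isometrically from the span of the queries into $e_1^\perp$, and complete it afterwards. All these residuals have norm at least $2$. Hence $\mathcal N\ge n$ for each of our three classes.

Next, let $m\in\{n-1,n-2\}$ be even. If $m=n-2$, append the equation $x_n=0$ to (5.2). Take $N$ and $k$ as in Lemma 5.5. Let $C_1=L/\mu^2$, with $L,\mu$ from Lemma 5.4(ii), and put

$$P=\left\lfloor\frac{h/C_1-2}{3k}\right\rfloor.$$

If $P<1$, then $h\le C\log n$, and the bound $\mathcal N\ge n$ suffices. Otherwise, $NP\ge cnh/\log n$. Moreover, $2NP\le nh<\exp(m/16)$ for large $n$.

After the rescaling (2.1), the maps of Lemma 5.5 belong to $\mathscr F_n(h)$. Residuals greater than $\frac14$ become greater than $1$. Thus $\mathcal N(\mathscr F_n(h))>NP$. All the maps used are $C^\infty$ diffeomorphisms. □

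**Corollary 5.7.** *For $n\ge n_0$ and $2\le h\le\exp(n/20)$,*

$$c\Big(n+\frac{\sqrt n\,h}{\log n}\Big)\le\mathcal N(\mathscr F^{\rm Fr}_n(h))\le C(n+\sqrt n\,h)$$

*and*

$$c\Big(n+\frac{nh^{1/4}}{\log n}\Big)\le\mathcal N(\mathscr F^{\rm gl}_n(h))\le C\Big(n+\frac{nh}{\log n}\Big).$$

*Proof.* The upper bounds are Theorems 3.4 and 3.3, and $\mathcal N\ge n$ was proved above.

If $G\in\mathscr F_n(h/\sqrt n)$, then $x\mapsto\sqrt n\,G(x/\sqrt n)$ belongs to $\mathscr F_n^{\rm Fr}(h)$. Solving this system also solves $G$ to residual at most $1$. Theorem 5.6 thus gives the first lower bound for $h\ge2\sqrt n$. For smaller $h$, the bound $\mathcal N\ge n$ suffices.

For the second lower bound, rescale (5.2) around the origin, using the global constants of Lemma 5.4(i). The resulting system belongs to $\mathscr F_n^{\rm gl}(C_2H^4)$, and its residuals are multiplied by $C_2H^4\ge4$. Repeat the preceding proof with $P=\lfloor((h/C_2)^{1/4}-2)/(3k)\rfloor$. □

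We finally return to the comparison of sample sizes in [4]. A *batch* is a set of evaluation points that are all chosen before any of their values is seen.

**Theorem 5.8.** *Let $n\ge n_0$ and $2\le h\le\exp(n/20)$. A deterministic method using at most $\exp(n/20)$ points per batch needs at least $ch$ batches, for some $F\in\mathscr F_n(h)$, to find a point with $\|F(x)\|\le1$.*

*Proof.* Choose $m$ as above. Use (5.2) with $k=1$, $W_t\equiv I$, and $P=\lfloor(h/C_1-2)/3\rfloor$. We may assume that $P\ge1$.

When batch $r\le P$ is submitted, choose a unit vector $p_{r+1}\perp p_r$ that satisfies (5.5) for all points submitted so far. There are at most $\exp(n/10)$ such points, so the estimate used for (5.5) applies with $d=m-1$ for large $n$. Generate $T_r$ by a quarter turn that maps $p_{r+1}$ to $p_r$. Answer queries in $I_0\cup\dots\cup I_r$ by (5.2), and all other queries by $(\tau,y-e)$.

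For any of the latter queries, the final vector $R(\tau)^\top e$ is either $p_{P+1}$ or $\cos\varphi\,p_t+\sin\varphi\,p_{t+1}$ with $t\ge r+1$ and $0\le\varphi\le\pi/2$. Its inner product with $y$ is at most $\|y\|/\sqrt2$. Hence $\|R(\tau)y-e\|^2\ge\frac12$, so $\bar\tau=\tau$ and the answer is correct. By Lemma 5.4(ii) and (iii), the first $P$ batches fail for the rescaled system. □

Algorithm A with $\ell=1$ uses $O(h)$ batches of at most $n$ points. In the range above, full quadratic sample sets therefore cannot improve the worst-case order of the number of batches. A method that evaluates $(n+1)(n+2)/2$ new points in every batch needs $\Omega(n^2h)$ evaluations in the worst case. With $2n+1$ new points in every batch, the best possible order is $nh$. The optimum over all deterministic methods is $n+nh/\log n$.
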